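# Which Priors Predict All Random Sequences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes mixture over all computable measures converges to the true computable measure with probability 1, whatever its positive weights $w_i$. For exponentially decreasing weights, Hutter and Muchnik proved that this mixture $D$ has a finite Hellinger sum on every Martin-Löf random sequence, and that its enumerable relative $W$ converges on every such sequence. We ask which computable weights give these guarantees regardless of how the hypotheses are numbered. There are two exact thresholds. Convergence is guaranteed if and only if the total weight $\sum_i w_i$ is not a random real. A finite Hellinger sum for $D$ is guaranteed if and only if $\sum_i w_i\sqrt{\ln(1/w_i)}<\infty$. We also show that the original $W$ has an infinite Hellinger sum on Chaitin's $\Omega$, for every Gödel numbering and all computable weights. The cause is the tolerance $1/n$ in its definition, and we determine exactly which tolerances repair it.

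## 1 Introduction

A Bayesian sequence predictor assigns weights $w_1,w_2,\dots$ to hypotheses $\nu_1,\nu_2,\dots$ and forecasts with their mixture. If the data come from the measure $\mu=\nu_k$, the Hellinger distances between the forecasts and the true probabilities have expected sum at most $\ln(1/w_k)$ [Sol78, HM04]. The weights of the false hypotheses play no role in this bound.

Individual Martin-Löf (M.L.) random sequences behave differently. Hutter and Muchnik [HM04, HM07] found a universal semimeasure that fails to converge on one of them, and Lattimore and Hutter [LH15] extended this to all universal mixtures. On the positive side, [HM04] introduced a mixture $D$ of computable measures and an enumerable mixture $W$ of quasimeasures, both with weights $i^{-6}2^{-i}$. Both converge on all random sequences, and $D$ has a finite Hellinger sum there. The proof uses the exponential decay to pay for knowing which hypotheses are measures. Milovanov [Mil20] later obtained finite squared error on all random sequences by predicting with a single best hypothesis instead of a mixture.

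We ask for which priors the positive result is true. The answer is that convergence holds for every computable prior of total weight 1, whereas a finite Hellinger sum is governed by the series

$$Z(w):=\sum_i w_i\sqrt{\ln(1/w_i)}.$$

Finiteness of $Z$ is weaker than finite entropy. For $w_i\asymp 1/(i\ln^\beta (i+1))$ it means $\beta>3/2$. We also address two questions left in [HM04]: $D$ converges to $\mu$ in ratio, and the Hellinger sum between $W$ and $D$ can be infinite on a random sequence.

The series $Z$ has appeared in a different problem. Improving an entropy bound of Neyman [Ney13], Sandomirskiy [San14] showed that a posterior martingale has expected variation $O(Z\sqrt N)$ over $N$ steps. Entropy potentials like the one in our Lemma 3 were used by Neyman and by Poland [Pol08]. Other borrowed ideas are credited where they occur.

Section 2 fixes notation, and Section 3 bounds the contribution of one hypothesis. Section 4 gives the threshold for convergence. Sections 5 and 6 prove the two directions of the main result, Theorem 6. Section 7 treats the speed of $W$, and Section 8 concludes.

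## 2 Notation & the Mixtures $D$ and $W$

**Strings.** The alphabet $\mathcal X\supseteq\{0,1\}$ is finite. We write $\ell(x)$ for the length of $x$, $\epsilon$ for the empty string, and $\omega_{1:n}$ and $\omega_{<t}$ for prefixes of a sequence. Reals in $[0,1)$ are identified with their binary expansions.

**Semimeasures.** A semimeasure is a map $\nu:\mathcal X^*\to[0,1]$ with $\nu(x)\ge\sum_a\nu(xa)$. It is a measure if equality always holds and $\nu(\epsilon)=1$. Its forecasts are $\nu(a|x)=\nu(xa)/\nu(x)$. *Enumerable* means lower semicomputable, and *approximable* means limit-computable. Throughout, $\mu$ is a computable measure with expectation $\mathbf E$, and $\lambda$ is the fair coin on the letters $0,1$.

**Randomness.** We use the following standard properties of a $\mu$-M.L.-random sequence $\omega$ (see [HM07, Def. 5 and Lemma 13]).

- **(R1)** All $\mu(\omega_{1:n})$ are positive, and $\nu(\omega_{1:n})/\mu(\omega_{1:n})$ is bounded for every enumerable semimeasure $\nu$.
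- **(R2)** $F(\omega)<\infty$ for every enumerable $F\ge0$ with $\mathbf E[F]<\infty$.

In particular, $\omega$ avoids effectively closed null sets. It also lies in only finitely many sets of any uniformly effectively open sequence with summable measures.

**Distances.** The Hellinger distance is $h_t(\xi,\mu)=\sum_a(\sqrt{\xi(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})})^2$. By Cauchy–Schwarz,

$$\Big(\sum_a|\xi(a|\omega_{<t})-\mu(a|\omega_{<t})|\Big)^2\le4h_t(\xi,\mu).\tag{1}$$

**Definition 1 (Mixtures).** A *prior* is a computable sequence of reals $w_i>0$ with $\sum_iw_i\le1$. A *tolerance* is a computable nonincreasing sequence $\eta_n\in(0,1]$ tending to 0. A *numbering* is a uniformly enumerable list $\nu_1,\nu_2,\dots$ of all enumerable semimeasures, repetitions allowed.

Put $\tilde\nu_i(\epsilon)=\nu_i(\epsilon)$. For $\ell(x)=n\ge1$ put $\tilde\nu_i(x)=\nu_i(x)$ if $\sum_{\ell(y)=n}\nu_i(y)>1-\eta_n$, and $\tilde\nu_i(x)=0$ otherwise. Define

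$$D:=\sum_{i:\ \nu_i\text{ is a measure}}w_i\nu_i,\qquad W:=\sum_iw_i\tilde\nu_i .$$

The *quasimeasures* $\tilde\nu_i$ are uniformly enumerable semimeasures. If $\nu_i$ is a measure then $\tilde\nu_i=\nu_i$, and otherwise $\tilde\nu_i$ vanishes on all long strings. Thus $D$ is a subsum of $W$ for every tolerance. The choices in [HM04] are $w_i=i^{-6}2^{-i}$ and $\eta_n=1/n$.

A numbering is a *Gödel numbering* if every uniformly enumerable list of semimeasures has the form $(\nu_{f(j)})_j$ for an injective computable $f$. It is *standard* if $f(j)=O(j)$ can always be arranged. For example, one may give index $2^{k-1}(2j-1)$ to member $j$ of the $k$-th effective list.

**Definition 2 (Modes of convergence).** A semimeasure $\xi$ *M.L.-converges* if $h_t(\xi,\mu)\to0$ for every computable measure $\mu$ and every $\mu$-random $\omega$. It is *M.L.-summable* if $\sum_th_t(\xi,\mu)<\infty$ for all such $\mu$ and $\omega$.

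## 3 Bounds for a Single Hypothesis

For a semimeasure $\sigma$ and a string $x$ with $\mu(x)>0$, write

$$p_a=\mu(a|x),\qquad q_a=\frac{\sigma(xa)}{\mu(x)},\qquad u_\sigma(x)=\frac{\sigma(x)}{\mu(x)},\qquad g_\sigma(x)=\sum_a\big(\sqrt{q_a}-\sqrt{u_\sigma(x)p_a}\big)^2 .$$

All such quantities are set to 0 when $\mu(x)=0$, which preserves enumerability. At $x=\omega_{<t}$ we have $g_\sigma=u_\sigma h_t(\sigma,\mu)$ whenever $u_\sigma>0$. Also $g_\sigma\le2u_\sigma$, and $g_\sigma$ is countably subadditive in $\sigma$ by Cauchy–Schwarz. For $\sigma=w_i\tilde\nu_i$ we write $q_{ia}$, $u_i$ and $g_i$.

**Lemma 3 (Expected bound).** *If $\sigma(\epsilon)\le w\le1$ with $w>0$, then*

$$\mathbf E\sum_{t=1}^\infty\frac{g_\sigma(\omega_{<t})}{1+u_\sigma(\omega_{<t})}\le2w\ln\frac ew .$$

**Proof.** The function $\phi(u)=(1+u)\ln(1+u)-u\ln u$ has $\phi(0)=0$ and $\phi'(u)=\ln(1+1/u)\ge1/(1+u)$. For $u>0$ and $v\ge0$, consider the distributions $P=(v,1)/(1+v)$ and $Q=(u,1)/(1+u)$, and put $A=\sum_j\sqrt{P_jQ_j}$. Jensen's inequality gives $\mathrm{KL}(P\|Q)\ge-\ln A^2\ge1-A^2$. Hence

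$$\phi(u)+\phi'(u)(v-u)-\phi(v)=(1+v)\,\mathrm{KL}(P\|Q)\ge\frac{(\sqrt v-\sqrt u)^2}{1+u}.$$

Take $u=u_\sigma(x)$ and $v=u_\sigma(xa)$, and average with weights $p_a$. Since $u-\sum_{p_a>0}q_a\ge\sum_{p_a=0}q_a$, we obtain

$$\phi(u_\sigma(x))-\sum_ap_a\phi(u_\sigma(xa))\ge\frac{g_\sigma(x)}{1+u_\sigma(x)}.$$

This is trivial for $u=0$. Taking expectations and telescoping bounds the sum by $\phi(w)\le2w\ln(e/w)$. ∎

The sum in Lemma 3 need not be enumerable, so (R2) does not apply to it directly. A summable tolerance provides an enumerable substitute.

**Lemma 4 (Enumerable majorant).** *Let $\sum_n\eta_n<\infty$. There are uniformly enumerable functions $F_i\ge0$ with $\mathbf E[F_i]=O(w_i\ln(e/w_i))$ such that, for every $\omega$ and $c\ge1$,*

$$\sup_nu_i(\omega_{1:n})\le c\quad\Longrightarrow\quad\sum_tg_i(\omega_{<t})\le8c\,F_i(\omega).$$

**Proof.** The levels $t\geq1$ at which $\nu_i$ has mass greater than $1-\eta_t$ form an initial segment $t\le N_i$, where $0\le N_i\le\infty$. For each $t$, enumerate $\nu_i$ until this inequality is witnessed. If that happens, freeze the current lower approximations $\rho(y)\le\nu_i(y)$ for $\ell(y)=t$, and set $\rho(x)=\sum_a\rho(xa)$ for $\ell(x)=t-1$.

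At $x=\omega_{<t}$, let $u,q_a,g$ belong to $w_i\tilde\nu_i$ and let $u',q'_a,g'$ belong to $w_i\rho$. The primed quantities are computable once the witness has appeared and $\mu(x)>0$ has been confirmed. The remainder $r=u-u'\ge0$ is enumerable, and $\mathbf E[r]\le w_i\eta_t$.

We have $q_a\ge q'_a$ and $\sum_a(q_a-q'_a)\le r$. The Euclidean triangle inequality therefore gives $|\sqrt g-\sqrt{g'}|\le2\sqrt r$. Using also $g'\le2u'$, we get

$$g\le2g'+8r,\qquad \frac{g'}{1+u'}\le\frac{g'}{1+u}+2r\le\frac{2g}{1+u}+10r.\tag{2}$$

Put $u^*=\sup_nu_i(\omega_{1:n})$ and define the enumerable function

$$F_i:=\min\{1,u^*\}+\sum_{t\le N_i}\Big(\frac{g'}{1+u'}+r\Big).$$

The maximal inequality $\mu[u^*>s]\le w_i/s$ gives $\mathbf E\min\{1,u^*\}\le w_i\ln(e/w_i)$. Together with (2) and Lemma 3, this yields

$$\mathbf E[F_i]\le5w_i\ln(e/w_i)+11w_i\sum_t\eta_t .$$

Now suppose $u^*\le c$. For $t\le N_i$, (2) gives $g\le4c\,g'/(1+u')+8r$. For $t=N_i+1$ we have $g=u\le c\min\{1,u^*\}$. All later terms vanish. ∎

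## 4 The Threshold for Convergence

**Theorem 5 (Convergence and total weight).** *Let $w$ be a prior.*

*(i) If $\sum_iw_i$ is not an M.L.-random real, then $\xi=D$ and $\xi=W$ M.L.-converge for every numbering and tolerance. Moreover, $\xi(\omega_{1:n})/\mu(\omega_{1:n})$ has a finite positive limit on every $\mu$-random $\omega$, so $\xi(\omega_t|\omega_{<t})/\mu(\omega_t|\omega_{<t})\to1$.*

*(ii) If $\sum_iw_i$ is M.L.-random, there is a Gödel numbering for which neither $D$ nor $W$ M.L.-converges, whatever the tolerance.*

The idea for (i) is that the tails of the mixture are uniformly small on a random sequence. This rests on the characterization of computable series with random sum [BD09], and we use the covering argument of [BS12]. For (ii) we write the counterexample of [HM04] as a mixture of computable measures.

Two devices will serve both here and in Section 6.

**Reserved indices.** Choose a computable increasing sequence $i_k$ with $w_{i_k}\le2^{-k}$ whose range $R$ is co-infinite. Place a Gödel numbering on these indices. Any uniformly enumerable choice of the other $\nu_i$ then gives a Gödel numbering. The part $\xi_R$ of $\xi\in\{D,W\}$ with indices in $R$ is a mixture of the same kind. Its prior has computable sum and finite $Z$.

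**Tilt.** For binary $x$, put $\partial\sigma(x)=(\sigma(x1)-\sigma(x0))/\lambda(x)$. This is linear in $\sigma$, and $\partial\lambda=0$. The restriction $\lambda_A=\lambda(\,\cdot\cap A)$ has tilt $\frac12[\lambda(A|x1)-\lambda(A|x0)]$. For $\xi\in\{D,W\}$ and $\lambda$-random $\omega$, (R1) and (1) give

$$(\partial\xi(\omega_{<t}))^2=O\Big(\sum_a(\xi(a|\omega_{<t})-\lambda(a|\omega_{<t}))^2\Big)=O(h_t(\xi,\lambda)).\tag{3}$$

**Proof of Theorem 5.** (i) Let $\theta_i=w_1+\dots+w_i$ and $\theta_0=0$. Choose uniformly effectively open sets $O_k\subset\mathbb R$ of measure at most $4^{-k}$ that contain $\lim_i\theta_i$. The sets

$$E_k=\{i:[\theta_{i-1},\theta_i]\subset O_k\}$$

are cofinite, have weight at most $4^{-k}$, and are uniformly recursively enumerable by compactness. So $\sum_{k\ge1}2^k\sum_{i\in E_k}w_i\nu_i$ is an enumerable semimeasure. By (R1) there is a constant $c$ with

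$$\sum_{i\in E_k}u_i(\omega_{1:n})\le c2^{-k}\qquad\text{for all }k,n.\tag{4}$$

Consider one of the finitely many $i\notin E_k$. If $\nu_i$ is not a measure, $u_i$ and $g_i$ eventually vanish. If it is a measure, it is computable. The number of strict upcrossings of a rational interval by $u_i$ is then enumerable, and has finite mean by Doob's inequality. Hence $u_i$ converges along $\omega$ by (R1) and (R2). The sum in Lemma 3 is also enumerable, so $g_i\to0$ along $\omega$.

By (4), the upper and lower limits of $u_\xi$ differ by at most $c2^{-k}$, and $\limsup g_\xi\le2c2^{-k}$. Let $k\to\infty$. Since $u_\xi\ge w_{k_0}$ for an index $k_0$ of $\mu$, all assertions follow.

(ii) Reserve $R$, and now let $\theta_i=\sum_{j\le i,\,j\notin R}w_j$. The limit $\theta\in(0,1)$ differs from the total weight by a computable real, so it is random. For $i\notin R$, let $\nu_i$ be the uniform distribution on $[\theta_{i-1},\theta_i)$. Then $\xi=\xi_R+\lambda_{[0,\theta)}$.

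Along $\theta$, the tilt of $\xi_R$ tends to 0 by (i) and (3). The tilt of $\lambda_{[0,\theta)}$ at $\theta_{<t}$ is at most $-\frac14$ whenever digits $t$ and $t+1$ are $01$, which happens infinitely often. By (3), $h_t(\xi,\lambda)\not\to0$. ∎

## 5 Finite Hellinger Sums

**Theorem 6 (Summability threshold).** *For a prior $w$, the mixture $D$ is M.L.-summable for every numbering if and only if*

$$\sum_iw_i\sqrt{\ln(1/w_i)}<\infty .$$

*The criterion is unchanged if one admits only Gödel numberings, considers only the fair coin, or replaces Hellinger distance by squared error.*

The theorem follows from Propositions 8 and 9 together with (1). For sufficiency, put $L_i=\sqrt{\ln(e/w_i)}$. Lemma 4 charges hypothesis $i$ an amount $w_iL_i^2$. We use Cauchy–Schwarz to move one factor $L_i$ into a second mixture, with weights $w_iL_i$, whose ratio to $\mu$ is bounded along a random sequence. The next lemma handles the off-sequence symbols at which this ratio is large. Its last step is the iteration argument of Kučera [Kuč85].

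**Lemma 7 (Mass of heavy symbols).** *Let $B$ be an integer multiple of an enumerable semimeasure, $\omega$ be $\mu$-random, and $c$ be a positive integer with $B(\omega_{1:n})\le c\mu(\omega_{1:n})$ for all $n\geq 0$. Call a string $y$ heavy if $B(y)>4c\mu(y)$, and put*

$$\kappa(x)=\sum_{a:\ xa\text{ heavy}}\frac{B(xa)}{\mu(x)} .$$

*Then $\sum_t\kappa(\omega_{<t})<\infty$.*

**Proof.** Since $\kappa$ is enumerable, the sets

$$V_x=\Big\{z\text{ extending }x:\sum_{n\ge\ell(x)}\kappa(z_{1:n})>4c\Big\}$$

are uniformly effectively open. Let $x$ be a prefix of $\omega$, and let $H$ be the set of its minimal heavy extensions. Then $\sum_{y\in H}B(y)\le B(x)\le c\mu(x)$. So the sequences passing through $H$ have measure at most $\mu(x)/4$.

Over the other extensions of $x$, the sum defining $V_x$ has integral at most $\sum_{y\in H}B(y)\le c\mu(x)$. By Markov's inequality, those among them that lie in $V_x$ have measure at most $\mu(x)/4$. Thus $\mu(V_x)\le\mu(x)/2$ for every prefix $x$ of $\omega$.

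For arbitrary $x$, enumerate a prefix-free set of extensions of $x$ generating $V_x$. Admit each string to a set $P_x$ only after verifying that the admitted measure stays below $\frac23\mu(x)$. If $x$ is a prefix of $\omega$, every string is admitted. Put $P^0=\{\epsilon\}$ and $P^{k+1}=\bigcup_{x\in P^k}P_x$. These sets generate uniformly effectively open sets of measure at most $(2/3)^k$.

Each $\kappa(\omega_{<t})$ is finite. If their sum diverged, $\omega$ would lie in $V_x$ for each of its prefixes $x$. It would then have a prefix in every $P^k$, contradicting randomness. ∎

**Proposition 8 (Sufficiency).** *If $Z(w)<\infty$, then $D$ is M.L.-summable for every numbering. If also $\sum_n\eta_n<\infty$, so is $W$.*

**Proof.** Since $D$ does not depend on the tolerance, we may assume $\sum_n\eta_n<\infty$ in both cases. Let $\xi\in\{D,W\}$, let $\mu=\nu_{k_0}$, and let $\omega$ be $\mu$-random.

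We have $L_i\ge1$ and $\sum_iw_iL_i<\infty$. By (R1), Lemma 7 applies to $B=\sum_iw_iL_i\tilde\nu_i$ with some $c$. In particular, every $u_i$ is at most $c$ along $\omega$. The enumerable function $\sum_iF_i/L_i$ has mean $O(\sum_iw_iL_i)$. Lemma 4 and (R2) give

$$\sum_t\sum_i\frac{g_i(\omega_{<t})}{L_i}<\infty.\tag{5}$$

Fix $x=\omega_{<t}$. With sums taken over the components of $\xi$, put

$$U=\sum_iu_i,\qquad Q_a=\sum_iq_{ia},\qquad g_{ia}=(\sqrt{q_{ia}}-\sqrt{u_ip_a})^2 .$$

Then $w_{k_0}\le U\le c$ and $h_t(\xi,\mu)=U^{-1}\sum_a(\sqrt{Q_a}-\sqrt{Up_a})^2$.

If $xa$ is not heavy, then $\sum_iL_i(q_{ia}+u_ip_a)\le5cp_a$. Cauchy–Schwarz gives

$$(Q_a-Up_a)^2\le\Big(\sum_i\frac{g_{ia}}{L_i}\Big)\sum_iL_i(\sqrt{q_{ia}}+\sqrt{u_ip_a})^2\le10cp_a\sum_i\frac{g_{ia}}{L_i}.$$

Dividing by $(\sqrt{Q_a}+\sqrt{Up_a})^2\ge Up_a$ yields

$$(\sqrt{Q_a}-\sqrt{Up_a})^2\le\frac{10c}{U}\sum_i\frac{g_{ia}}{L_i}.$$

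This also holds when $p_a=0$, because then $Q_a=0$.

If $xa$ is heavy, then $(\sqrt{Q_a}-\sqrt{Up_a})^2\le\max\{Q_a,Up_a\}\le B(xa)/\mu(x)$. Altogether,

$$h_t(\xi,\mu)\le\frac{10c}{w_{k_0}^2}\sum_i\frac{g_i(\omega_{<t})}{L_i}+\frac{\kappa(\omega_{<t})}{w_{k_0}} .$$

The right side is summable by (5) and Lemma 7. ∎

## 6 Infinite Hellinger Sums

**Proposition 9 (Necessity).** *Let $Z(w)=\infty$, and let $\omega$ be any approximable $\lambda$-random sequence. There is a Gödel numbering for which*

$$\sum_t\sum_a(D(a|\omega_{<t})-\lambda(a|\omega_{<t}))^2=\infty .$$

The idea is that $2^b$ hypotheses of total weight $v$ can predict the majorities of $b$ segments of a window of length $T$. A suitable subset of them tilts the mixture by about $v\sqrt{b/T}$ per step. Many groups can share one window and all tilt towards the symbol 1. Their contributions then add before they are squared, giving a total error of order $(\sum v\sqrt b)^2$.

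**Proof.** *Groups.* Reserve $R$. For $i\notin R$, compute an integer $b(i)\ge2$ with $4^{-b(i)}\le w_i\le4^{3-b(i)}$. Scan these indices in order. Whenever $2^b$ unused indices with the same value $b$ have accumulated, form a group $G$ from them and put $b_G=b$.

Any set of at most $2^b$ indices with value $b$ contributes $O(2^{-b}\sqrt b)$ to $Z(w)$. So the indices that are never grouped contribute a finite amount, as do those in $R$. It follows that $\sum_G2^{-b_G}\sqrt{b_G}=\infty$. Divide the groups computably into finite batches $\Gamma_1,\Gamma_2,\dots$ with

$$S_k:=\sum_{G\in\Gamma_k}2^{-b_G}\sqrt{b_G}\ge1 .$$

*Windows.* Give the batches consecutive disjoint windows of positions, of lengths $T_k=4\max_{G\in\Gamma_k}b_G$. For $G\in\Gamma_k$ write $b=b_G$, and let $m=m_G$ be the largest odd integer not exceeding $T_k/b$. Then $m\ge3$ and

$$T_k/2\le bm\le T_k.\tag{6}$$

Cut the first $bm$ positions of the window into $b$ consecutive segments of length $m$. For a binary sequence $z$, let $y^G(z)\in\{0,1\}^b$ list the majority bits of these segments. Under $\lambda$ this vector is uniformly distributed.

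*Hypotheses.* Label the members of $G$ by the vectors $y\in\{0,1\}^b$, ordered lexicographically. For the index $i$ with label $y$, define the computable measure

$$\rho_i=\gamma_i\,\lambda(\,\cdot\mid y^G=y)+(1-\gamma_i)\lambda,\qquad\gamma_i=4^{-b}/w_i\le1 .$$

Let $\omega^s$ be uniformly computable binary sequences converging pointwise to $\omega$. Put $\nu_i(x)=\rho_i(x)$ if $y\ge y^G(\omega^s)$ for some $s\ge\ell(x)$, and $\nu_i(x)=0$ otherwise. For ungrouped $i\notin R$ put $\nu_i=0$. These semimeasures are uniformly enumerable, since the enumeration of $\nu_i$ can wait until $i$ has received a group and a window.

A member of $G$ is a measure exactly when its label satisfies $y\ge y^G(\omega)$. Hence, for a constant $C$,

$$D=D_R+C\lambda+\sigma,\qquad\sigma:=\sum_G2^{-b_G}\lambda_{A_G},\qquad A_G:=\{z:y^G(z)\ge y^G(\omega)\}.$$

By Proposition 8 and (3), the tilts of $D_R$ along $\omega$ are square summable. By (3) again, it suffices to prove that those of $\sigma$ are not.

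*The tilt of one group.* Changing a bit from 0 to 1 never leads out of $A_G$. Thus $\partial\lambda_{A_G}\ge0$ everywhere.

Let $t$ lie in segment $j<b$ of $G$. Let $\pi_{G,t}(z)$ be the conditional $\lambda$-probability, given $z_{<t}$, that the other $m-1$ bits of this segment contain equally many zeros and ones. Let $\chi_{G,t}(z)$ be the indicator of $y^G_j(z)\ne y^G_{j+1}(z)$. At all other positions put $\pi_{G,t}=\chi_{G,t}=0$. We claim that

$$\partial\lambda_{A_G}(\omega_{<t})\ge\tfrac14\,\chi_{G,t}(\omega)\,\pi_{G,t}(\omega).\tag{7}$$

Given $\omega_{<t}$, the first $j-1$ majorities agree with those of $\omega$. Let $P_0$ and $P_1$ be the probabilities of $A_G$ given these majorities and given that majority $j$ is 0 or 1, respectively. Then

$$\lambda(A_G|\omega_{<t}1)-\lambda(A_G|\omega_{<t}0)=\pi_{G,t}(\omega)(P_1-P_0).$$

If majorities $j$ and $j+1$ of $\omega$ are $01$, then $P_1=1$ and $P_0\le\frac12$. If they are $10$, then $P_1\ge\frac12$ and $P_0=0$. This proves (7).

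*The tilt of one batch.* Define

$$X_k(z)=T_k^{-1/2}\sum_{G\in\Gamma_k}2^{-b_G}\sum_t\chi_{G,t}(z)\pi_{G,t}(z).$$

This is a computable function of the bits in window $k$, and its definition does not involve $\omega$. By (7), nonnegativity of all the tilts $\partial\lambda_{A_G}$, and Cauchy–Schwarz,

$$\sum_{t\in\text{window }k}(\partial\sigma(\omega_{<t}))^2\ge X_k(\omega)^2/16.\tag{8}$$

If $r$ positions of the segment remain after $t$, then $\pi_{G,t}\le\binom r{\lfloor r/2\rfloor}2^{-r}\le(r+1)^{-1/2}$. The sum over a segment is therefore at most $2\sqrt m$. By (6), $X_k\le2S_k$.

In the other direction,

$$\mathbf E_\lambda[\pi_{G,t}]=\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{\sqrt{2m}}$$

at each of the $(b-1)m$ relevant positions. The indicator $\chi_{G,t}$ has mean $\frac12$ and is independent of the bits of segment $j$. Using (6), we get

$$\mathbf E_\lambda\sum_t\chi_{G,t}\pi_{G,t}\ge\frac{b-1}2\sqrt{\frac m2}\ge\frac{\sqrt{bT_k}}8 .$$

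Thus $\mathbf E_\lambda[X_k]\ge S_k/8$. Together with $X_k\le2S_k$ and $S_k\ge1$, this gives $\lambda[X_k>\frac1{16}]\ge\frac1{32}$.

These events are independent for different $k$. For each $k_1$, the effectively closed set $\{z:X_k(z)\le\frac1{16}\text{ for all }k\ge k_1\}$ is therefore null, and does not contain $\omega$. So $X_k(\omega)>\frac1{16}$ infinitely often, and (8) completes the proof. ∎

## 7 Speed of Convergence of $W$

For $W$ we obtain lower bounds without designing the numbering. Let $\alpha\in(0,1)$ be any enumerable random real, such as $\Omega$ or the leftmost random sequence of [HM04]. In this section all distances are taken along $\alpha$.

**Theorem 10 (Non-summability of $W$).** *We have $\sum_th_t(W,\lambda)=\infty$ in each of the following cases.*

*(i) The numbering is a Gödel numbering, $\sum_n\eta_n=\infty$, and the prior is arbitrary.*

*(ii) The numbering is standard, $\inf_i\,[w_i\,i\ln^{3/2}(i+1)]>0$, and the tolerance is arbitrary.*

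As in [LH15], we use the gap $\Delta\nu(x)=\nu(x)-\sum_a\nu(xa)$. Gaps are nonnegative, so other components of the mixture cannot cancel them. By (1) and (R1), there is $\delta>0$ with

$$h_t(W,\lambda)\ge\delta\Big(2^t\sum_iw_i\,\Delta\tilde\nu_i(\alpha_{<t})\Big)^2.\tag{9}$$

Our components follow the approximations of $\alpha$, as does the supermartingale in [HM07, Lemma 9]. The additional task is to keep them within the tolerance.

**Proof.** (i) For each $j\ge1$, compute a finite sequence $0=d_1\le d_2\le\dots\le d_{r+1}=1$ such that $d_{k+1}$ is a multiple of $2^{-kj}$ and $d_{k+1}-d_k<\eta_{(k+1)j}$. This is possible because every step but the last can be made at least $\eta_{(k+1)j}-2^{1-kj}$, while $\sum_k\eta_{(k+1)j}=\infty$ by monotonicity.

For $z\in[d_k,d_{k+1})$, call the positions $kj<t\le(k+1)j$ the *$j$-window* of $z$. Let $\mathcal T_j(z)$ consist of the binary strings of length at most $(k+1)j$, except those $x$ with

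$$\ell(x)>kj\quad\text{and}\quad z<0.x<d_{k+1}.$$

This set is closed under prefixes and grows with $z$. It equals $\mathcal T_j(\alpha)$ for all $z$ close enough to the irrational number $\alpha$. So the semimeasures $\rho_j$, equal to $\lambda$ on $\mathcal T_j(\alpha)$ and zero elsewhere, are uniformly enumerable.

Let $\alpha\in[d_k,d_{k+1})$. At every level $n\le(k+1)j$, the mass missing from $\rho_j$ is at most $d_{k+1}-d_k<\eta_n$. Hence $\tilde\rho_j=\rho_j$. If $t$ is in the $j$-window of $\alpha$ and $\alpha_t=0$, then $\mathcal T_j(\alpha)$ contains $\alpha_{<t}$ but not $\alpha_{<t}1$. Thus $\Delta\rho_j(\alpha_{<t})\ge2^{-t}$.

Membership in $[d_k,d_{k+1})$ depends only on the first $kj$ bits. By Hoeffding's inequality, the sequences with fewer than $j/4$ zeros in their $j$-window have measure at most $e^{-j/8}$. They form a clopen set computable from $j$, so $\alpha$ belongs to only finitely many of these sets. By (9), for all large $j$ and every index $i$ of $\rho_j$,

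$$\sum_{t>j}h_t(W,\lambda)\ge\delta\,j\,w_i^2/4.\tag{10}$$

It remains to find indices of large weight. If the $n$-th Turing machine halts on empty input, let $j(n)$ be $n$ plus its running time and put $\rho'_n=\rho_{j(n)}$. Otherwise put $\rho'_n=0$. This list is uniformly enumerable, so $\rho'_n=\nu_{f(n)}$ for a computable $f$. Infinitely many halting machines satisfy $j(n)\ge w_{f(n)}^{-2}$, since otherwise the halting problem would be decidable. By (10), the tails of $\sum_th_t$ do not tend to zero.

(ii) For a binary string $y$, let $\rho_y(x)=1$ if $x$ is a prefix of $y0^\infty$ and $0.x<\alpha$, and let $\rho_y(x)=0$ otherwise. These are uniformly enumerable semimeasures. Each level has mass 0 or 1, so $\tilde\rho_y=\rho_y$. They have distinct indices of size $O(2^{\ell(y)})$. For some $c>0$, the weight of $\rho_y$ is therefore at least $c2^{-m}m^{-3/2}$ when $\ell(y)=m\ge1$.

If $\alpha_t=0$, every $y$ extending $\alpha_{<t}1$ has $\Delta\rho_y(\alpha_{<t})=1$. The expression in parentheses in (9) is then at least

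$$2^t\sum_{m\ge t}2^{m-t}\,c\,2^{-m}m^{-3/2}\ge c\,t^{-1/2}.$$

So $h_t\ge\delta c^2/t$ on a set of positions of density $\frac12$, and the sum diverges. ∎

**Corollary 11 (Thresholds for $W$).**

*(i) For a Gödel numbering and a prior with $Z(w)<\infty$, $W$ is M.L.-summable if and only if $\sum_n\eta_n<\infty$.*

*(ii) For the weights and tolerance of [HM04] and any Gödel numbering, $\sum_th_t(W,D)=\infty$ along $\alpha$.*

*(iii) For a standard numbering and a prior $w_i\asymp1/(i\ln^\beta(i+1))$ with $\beta>1$, $W$ always M.L.-converges. It is M.L.-summable if and only if $\beta>3/2$ and $\sum_n\eta_n<\infty$.*

**Proof.** The summability claims combine Proposition 8 with Theorem 10. Part (ii) follows from the same two results and $h_t(W,\lambda)\le2h_t(W,D)+2h_t(D,\lambda)$. In (iii) the total weight is computable, so Theorem 5(i) gives convergence. ∎

## 8 Conclusions

Prediction with probability 1 only requires the true hypothesis to have positive weight. Prediction on every random sequence also depends on the tail of the prior. Uniformly over numberings, $D$ and $W$ converge exactly when the total weight is nonrandom, and $D$ has finite cumulative error exactly when $\sum_iw_i\sqrt{\ln(1/w_i)}$ is finite. For such priors, replacing the tolerance $1/n$ by $1/n^2$ makes the enumerable predictor $W$ summable as well.

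Two refinements remain open. Proposition 9 constructs its Gödel numbering, and we do not know whether $Z(w)<\infty$ is necessary for $D$ with a fixed standard numbering and decreasing weights. For $W$ with summable tolerance, Corollary 11 determines the critical exponent $3/2$ under every standard numbering, but not the exact condition for arbitrary priors.
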